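# Accuracy Limits for Bootstrapping Trends in Time Series: the Price of a Single Resampling Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately linear statistics can be bootstrapped in a time series with a deterministic trend. The noise is AR(∞) with $\sum_j j^r|\phi_j|$ bounded, $r\ge1$, and has i.i.d. innovations with eight moments. The trend is close to a known space of dimension $O(n^{1/4})$. The statistics are centered, not studentized, and satisfy a Lyapunov condition. Accuracy is measured by the worst-case root mean square Kolmogorov distance.

We first find the minimax rate for each statistic. Our main result is that no resampling scheme attains these rates together. Every scheme, whether or not its resamples are stationary or Gaussian, misses the rate of some statistic by a factor of order at least $n^{1/(4(r+1)(2r+1))}$. A scheme based on thresholded autocovariances never misses by more.

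The Yule–Walker sieve bootstrap with orders $o(n^{1/2})$ loses a larger power of $n$, however the order is selected. With AIC, its error can be as large as $n^{-r/(2r+1)}$ for a statistic whose minimax rate is $n^{-1/2}$.

*Key words and phrases.* AIC, AR(∞), linear regression, minimax lower bound, plug-in property, regression spectrum, sieve bootstrap, thresholding.

*Short title:* Accuracy Limits for Bootstrapping Trends

## 1 Introduction

We study the model $Y_t=s(t)+Z_t$, with a deterministic trend $s$ and stationary AR(∞) noise $Z$. The stochastic error of a least squares estimator or of a kernel smoother has the form $\sum_tw_tZ_t$, and confidence statements require an estimate of its distribution.

For independent noise, the variance of every such statistic is known up to one factor, which can be estimated at rate $n^{-1/2}$. For dependent noise, different weights $w$ involve different parts of the spectral density. Bühlmann (1996) identifies the resulting loss of $\sqrt n$-consistency as the essential difficulty. He proposes a sieve bootstrap, with order chosen by AIC, whose resamples can be used for many statistics. He proves consistency for general regressors of Grenander's type, and expects it for all sufficiently regular linear predictors. This raises two questions. How small can the $o_P(1)$ error in his Theorem 3.1 be made for a given regressor? And can one set of resamples be that accurate for all linear statistics?

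Later work treats consistency for further statistics and models, cf. Bühlmann (1998), Kreiss et al. (2011), Caron and Dede (2017), Friedrich et al. (2020), Friedrich and Lin (2024), and rates for means and smooth functions of means, cf. Bühlmann (1997), Choi and Hall (2000). Lower bounds are classical for the spectral density and for its regular functionals, cf. Samarov (1977), Hasminskii and Ibragimov (1986). Our answer to the first question interpolates between these two cases, using the modulus of continuity of Donoho and Liu (1991).

Our main contribution is the answer to the second question. Under the assumptions of section 2, the best possible scheme exceeds the minimax error of some statistic by a factor of exact order

$$n^{\kappa},\qquad \kappa=\frac1{4(r+1)(2r+1)}.$$

The closest earlier result that we know is due to Bickel and Ritov (2003). They show, for independent data, that a rate optimal curve estimator cannot also estimate all bounded linear functionals efficiently by plug-in. We compare each statistic with its own minimax rate and obtain the exact loss. Moreover, a general bootstrap is not a plug-in rule: its resamples need not have moments, and the normal law which best fits a bootstrapped statistic need not come from any estimated spectral density. A convexity argument with random trigonometric regressors overcomes this. Its last step uses sparse priors, as in signal detection, cf. Baraud (2002), and in the bias–variance bounds of Derumigny and Schmidt-Hieber (2023).

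Section 2 gives the model and a new resampling scheme. Section 3 contains the minimax results, section 4 treats the sieve bootstrap, and section 5 discusses the scope of the results. All proofs are collected in an appendix.

## 2 The model and the resampling procedures

We observe

$$Y_t=s(t)+Z_t\quad(t=1,\dots,n),\qquad \sum_{j\ge0}\phi_jZ_{t-j}=\varepsilon_t,\quad\phi_0=1,$$

with $Z$ stationary. Fix real numbers $r\ge1$ and $L\ge200$. We assume the following.

**(A1)** The $\varepsilon_t$ are i.i.d. with $E\varepsilon_t=0$, $E\varepsilon_t^2\ge1/L$ and $E\varepsilon_t^8\le L$.

**(A2)** $\Phi(z)=\sum_j\phi_jz^j$ satisfies $|\Phi(z)|\ge1/L$ for $|z|\le1$, and $\sum_jj^r|\phi_j|\le L$.

**(T)** The vector $(s(t))_{t=1}^n$ has squared Euclidean distance at most $Ln^{1/4}$ from a known subspace $\mathcal S_n\subset\mathbb R^n$ of dimension at most $Ln^{1/4}$.

Conditions (A1) and (A2) are uniform versions of those in Bühlmann (1996), with eight moments. The bound $L\ge200$ merely leaves room for Gaussian noise which is nearly standard white noise. Throughout, $n$ is sufficiently large and $c,C$ are positive constants depending only on $r$ and $L$.

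**Example 2.1** (Regression). If $s$ is a linear combination of a fixed number of known regressors, which may depend on $n$, let $\mathcal S_n$ be their span.

**Example 2.2** (Smooth trend). If $s(t)=\mu(t/n)$ with $\mu''$ bounded, let $\mathcal S_n$ consist of the piecewise linear functions on $\lceil n^{1/5}\rceil$ equal intervals. The dimension and the squared distance are both $O(n^{1/5})$.

### 2.1 Resampling schemes and their risk

A *resampling scheme* is any measurable rule which assigns to the data a probability law $P^*$ for a vector $Z^*\in\mathbb R^n$. For a unit vector $w$, it estimates the law of $w'Z=w'Y-E[w'Y]$ by that of $w'Z^*$. Put

$$D(w)=\sup_y\big|P^*[w'Z^*\le y]-P[w'Z\le y]\big|,\qquad \operatorname{Risk}(P^*,w)=\sup\,\big(E\,D(w)^2\big)^{1/2},$$

where the last supremum is over all models satisfying (A1), (A2) and (T).

Let $R(k)$ be the autocovariances of the noise and $f(\lambda)=\sum_{k\in\mathbb Z}R(k)\cos k\lambda$. Let $M_w$ be the probability measure on $[-\pi,\pi]$ with density $|\sum_tw_te^{it\lambda}|^2/2\pi$. It is the finite sample regression spectrum, with Fourier coefficients $\rho_w(k)=\sum_tw_tw_{t+|k|}$. Then

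$$V(w):=\operatorname{Var}(w'Z)=\sum_{k\in\mathbb Z}\rho_w(k)R(k)=\int f\,dM_w .$$

### 2.2 A thresholded bootstrap scheme

Define

$$J=\lceil n^{1/(2r+1)}\rceil,\qquad m=\lceil J^{1/(2r+2)}\rceil,\qquad K=mJ,\qquad N=\lfloor(n/m)^{1/(2r)}\rfloor. \tag{2.1}$$

**Step 1:** Split the sample into its first and second half. In each half, regress the data on the restriction of $\mathcal S_n$. Let $\hat R_1,\hat R_2$ be the sample autocovariances of the residuals, with the length of the half as divisor.

**Step 2:** Put $\chi_k=1$ for $|k|\le K$. For $K<k\le N$ put

$$\chi_{\pm k}=1\{|\hat R_1(k)|>u_k\},\qquad u_k=mk^r/n.$$

**Step 3:** Form $\tilde f(\lambda)=\sum_{|k|\le N}\chi_k\hat R_2(k)\cos k\lambda$ and its positive part $\tilde f_+$.

**Step 4:** Draw $Z^*$ from the centered stationary Gaussian process with spectral density $\tilde f_+/2\pi$. Bootstrap observations are obtained by adding a trend estimate.

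Thresholding of autocovariances is due to Xiao and Wu (2012) and Paparoditis and Politis (2012). What matters here is the calibration. More lags are kept than the $J$ which are optimal for estimating $f$, and beyond them the threshold grows like the weight in (A2).

## 3 Accuracy in bootstrapping trend estimates

Let $\mathcal V=\{v\in\mathbb R^{n-1}:\sum_kk^r|v_k|\le1,\ \sum_kv_k^2\le1/n\}$ and define

$$\tau_n(w)=n^{-1/2}+\max_{v\in\mathcal V}\sum_{k\ge1}\rho_w(k)v_k,\qquad \ell(w)=\sum_t|w_t|^3 .$$

We call a unit vector $w$ *regular* if $\ell(w)\le L\tau_n(w)$. This holds, for example, if $\max_t|w_t|\le Ln^{-1/2}$.

### 3.1 One statistic

Here the scheme may be designed for the given weights.

**Theorem 3.1** *In the model (A1), (A2), (T), every regular $w$ satisfies*

$$c\,\tau_n(w)\le\inf_{P^*}\operatorname{Risk}(P^*,w)\le C\,\tau_n(w).$$

The proof is deferred to the appendix.

Lemma A.1 below gives $\tau_n(w)\le Cn^{-r/(2r+1)}$ and

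$$c\sum_{0\le k\le J}\rho_w(k)^2\ \le\ n\,\tau_n(w)^2\ \le\ 9\sum_{0\le k\le n^{1/(2r)}}\rho_w(k)^2. \tag{3.1}$$

A fixed polynomial or trigonometric regressor therefore has the slowest rate $n^{-r/(2r+1)}$. The same is true of a kernel smoother with bandwidth of order $n^{-1/5}$, which is regular when $r<2$. The rate is $n^{-1/2}$ whenever the right side of (3.1) stays bounded. Conversely, suppose that $\rho_{w_n}(k)\to\rho(k)$ for each $k$, as under Grenander's conditions. By Fatou's lemma, the rate $n^{-1/2}$ then requires the limiting regression spectrum to have a square integrable density.

### 3.2 One scheme for all statistics

We define the *price* of a scheme as

$$\Pi_n(P^*)=\sup_{w\text{ regular}}\frac{\operatorname{Risk}(P^*,w)}{\tau_n(w)}.$$

The supremum is outside the expectation, so the statistics are judged one at a time and no multiplicity correction is involved.

**Theorem 3.2** *In the model (A1), (A2), (T), every resampling scheme satisfies*

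$$\Pi_n(P^*)\ge c\,n^{\kappa},\qquad\kappa=\frac1{4(r+1)(2r+1)}.$$

*This remains true if the trend is known to be zero, the noise is known to be a Gaussian moving average, and only regular weights which are sums of $J$ sinusoids are considered.*

**Theorem 3.3** *In the model (A1), (A2), (T), the scheme of section 2.2 satisfies*

$$\operatorname{Risk}(P^*,w)\le C\{n^\kappa\tau_n(w)+\ell(w)\}$$

*for every unit vector $w$. Consequently $\inf_{P^*}\Pi_n(P^*)\asymp n^\kappa$.*

Both theorems are proved in the appendix.

The exponent has a simple explanation. A typical sum of $J$ sinusoids has minimax rate $n^{-1/2}$, but a scheme which uses $K$ sample autocovariances inflates its error by $\sqrt{K/J}$. On the other hand, (A2) allows $m\asymp\sqrt nK^{-r}$ autocovariances of size $n^{-1/2}$ at lags of order $K$. Their positions cannot be detected, and ignoring them costs a factor $\sqrt m$ for weights aligned with them. The choice (2.1) balances the two losses.

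## 4 The autoregressive sieve

We now consider the scheme of Bühlmann (1996) with a least squares pilot. Regress $Y$ on $\mathcal S_n$ and fit an autoregression to the residuals by the Yule–Walker method. Then generate $Z^*$ from the stationary fitted model, resampling the centered estimated innovations. As in his section 2.2, the order lies in $\{0,\dots,\bar p_n\}$ with $\bar p_n=o(n^{1/2})$. AIC minimizes $n\log\hat\sigma_p^2+2p$, where $\hat\sigma_p^2$ is the Yule–Walker innovation variance. Put

$$\kappa_1=\frac1{2(2r+1)^2}>\kappa .$$

**Theorem 4.1** *In the model (A1), (A2), (T), this sieve bootstrap has the following properties.*

*(i) For every rule which selects the order from the data, $\Pi_n\ge cn^{\kappa_1}$.*

*(ii) There are regular $w_n$ with $\tau_n(w_n)\le Cn^{-1/2}$ such that $\operatorname{Risk}(P^*,w_n)\ge cn^{-1/2+\kappa_1}$ for every nonrandom order $p\le\bar p_n$.*

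*(iii) There are regular $w_n$ with $\tau_n(w_n)\le Cn^{-1/2}$, and Gaussian models depending on $n$, such that the AIC order gives $D(w_n)\ge cn^{-r/(2r+1)}$ with probability tending to one.*

*The weights in (ii) and (iii) do not depend on $\mathcal S_n$.*

We prove this at the end of the appendix.

In (ii) and (iii) we may take $\mathcal S_n$ to be the span of $w_n$, so that $w_n'Y$ is the least squares estimator in a regression on $w_n$. By (ii), the sieve is then suboptimal even with the best fixed order for that regressor. By (iii), AIC can turn the fastest rate in Theorem 3.1 into the slowest.

## 5 Summary and discussion

The exponents of $n$ in the price are as follows.

| scheme | general $r$ | $r=1$ | $r=2$ |
|---|---|---|---|
| best possible (exact) | $1/(4(r+1)(2r+1))$ | $1/24$ | $1/60$ |
| sieve, any order rule (lower bound) | $1/(2(2r+1)^2)$ | $1/18$ | $1/50$ |
| sieve, AIC (lower bound) | $1/(2(2r+1))$ | $1/6$ | $1/10$ |

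Dependence thus has a second cost besides the loss of $\sqrt n$-consistency: a rate optimal bootstrap has to know something about the statistics it will be used for.

The exponents are small, and the least favorable weights and noise processes change with $n$. No conflict arises among polynomial, trigonometric and regular kernel weights alone, since by Lemma A.3 truncation at lag $J$ serves them all. The shape of the class (A2) also matters. Over ellipsoids in Gaussian regression, one linear estimator is minimax among linear rules for all linear functionals, cf. Li (1982).

Our scheme uses the value of $r$. We do not claim that the two lower bounds for the sieve are attained, and we do not treat smoothing bias or the coverage error of studentized intervals.

## Appendix

We write $|\cdot|$ and $|\cdot|_q$ for the Euclidean and $\ell^q$ norms of vectors, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Let $B_k$ be the symmetric matrix with $x'B_kx=\sum_tx_tx_{t+k}$. Then $\|B_k\|\le1$, and in dimension $n$ we have $\operatorname{tr}B_kB_l=1\{k=l\}(n-k)/2$ for $k,l\ge1$. From (2.1),

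$$\begin{gathered}\sqrt m\asymp n^\kappa,\qquad mK^r\asymp\sqrt n,\qquad m^3J\le n,\\ K\le N\le\sqrt n,\qquad N^{-r}\asymp\sqrt{m/n},\qquad N^2\le CK\sqrt n.\end{gathered}\tag{A.1}$$

If $c\le V\le C$ and $V'\ge0$, the Kolmogorov distance between $\mathcal N(0,V)$ and $\mathcal N(0,V')$ lies between $c\min(1,|V-V'|)$ and $C|V-V'|$. We use this without further comment.

**Lemma A.1** *For every unit vector $w$,*

$$\tau_n(w)=n^{-1/2}+\min_{a_k+b_k=\rho_w(k),\ k\ge1}\Big\{n^{-1/2}|a|+\max_kk^{-r}|b_k|\Big\},\tag{A.2}$$

$$\sum_{0\le k\le x}\rho_w(k)^2\le C(x/J)\,n\tau_n(w)^2\qquad(x\ge J).\tag{A.3}$$

*Proof:* The set $\mathcal V$ is the intersection of two norm balls. Its support function is the infimal convolution of the dual norms, which gives (A.2).

Take $v$ of length $n^{-1/2}$, proportional to $(\rho_w(k)1\{k\le J\})_{k\ge1}$. Then $\sum k^r|v_k|\le J^{r+1/2}n^{-1/2}\le C$. This proves (A.3) for $x=J$.

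For larger $x$ we use an argument usually attributed to Wiener. The sequence $\rho_w^2$ is the Fourier transform of the positive measure $M_w*M_w$, and the Fejér kernel is nonnegative. Hence, for every integer $j$,

$$\sum_k(1-|k-j|/J)_+\,\rho_w(k)^2\le\sum_k(1-|k|/J)_+\,\rho_w(k)^2 .$$

Now cover $[0,x]$ by $O(x/J)$ intervals of length $J$. □

The upper bounds for $\tau_n$ in section 3.1 follow from (A.2) by splitting $\rho_w$ at $J$ or at $n^{1/(2r)}$.

**Lemma A.2** *(i) Under (A1) and (A2), $Z_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with $\sum j^r|\psi_j|\le C$. Moreover $\sum|k|^r|R(k)|\le C$ and $c\le f\le C$. The law of $w'Z$ is within Kolmogorov distance $C\ell(w)$ of $\mathcal N(0,V(w))$.*

*(ii) There is $c_0\in(0,1/4]$ such that every even sequence with $|R(0)-1|+\sum_{k\ge1}k^r|R(k)|\le c_0$ is the autocovariance of a Gaussian process satisfying (A1) and (A2).*

*Proof:* The norms $\|\sum a_jz^j\|_{(u)}=\sum(1+|j|)^u|a_j|$, $u\ge0$, are submultiplicative. Let $\Psi=1/\Phi$. Since $\Psi'=-\Phi'\Psi^2$ is bounded by $L^3$, the Parseval identity and the Cauchy–Schwarz inequality give $\|\Psi\|_{(0)}\le C$. The same formula for $\Psi'$ yields

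$$\|\Psi\|_{(u)}\le1+C\|\Phi\|_{(r)}\|\Psi\|^2_{((u-1)_+)}\qquad(0<u\le r),$$

so $\|\Psi\|_{(r)}\le C$ after finitely many steps. The bounds on $R$ and $f$ follow. By Young's inequality, the coefficients of $w'Z$ in the innovations have $\ell^3$ norm at most $|\psi|_1|w|_3$. The Berry–Esseen theorem completes (i).

In (ii), the logarithmic series shows that $\log f=\sum_kl_ke^{ik\lambda}$ has $\|\cdot\|_{(r)}$ norm at most $Cc_0$. Take $\Phi(z)=\exp(-\sum_{k\ge1}l_kz^k)$ and $\varepsilon_t\sim\mathcal N(0,e^{l_0})$. □

**Lemma A.3** *Assume (A1), (A2), (T). Let $I\subset\{1,\dots,n\}$ be an interval of length $\nu\ge n/3$. Let $\hat Z$ be the residual vector from regressing $(Y_t)_{t\in I}$ on the restriction of $\mathcal S_n$, and let $\hat R(k)=\hat Z'B_k\hat Z/\nu$. For $0\le k\le\sqrt n$,*

$$\hat R(k)=R(k)+U(k)+W(k),$$

*where $U(k)$ is a centered quadratic form in $(\varepsilon_t)_{t\in I}$ and, for nonrandom $a$,*

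$$\Big\|\sum_ka_kU(k)\Big\|_4\le Cn^{-1/2}|a|,\qquad\|W(k)\|_4\le Cn^{-3/4}.$$

*Proof:* On $I$ write $Z=Z^\circ+\delta$, where $Z^\circ$ collects the terms with innovations in $I$. Thus $Z^\circ$ is the image of $(\varepsilon_t)_{t\in I}$ under a matrix of norm at most $C$. The vector $\delta$ is independent of $Z^\circ$, and $\sum_t\|\delta_t\|_8\le C\sum j|\psi_j|\le C$. Put

$$U(k)=\nu^{-1}\big(Z^{\circ\prime}B_kZ^\circ-E[Z^{\circ\prime}B_kZ^\circ]\big).$$

Under (A1), the inequality of Whittle (1960) gives $\|\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon\|_4\le C\|A\|_F$ for every matrix $A$. As $\|\sum a_kB_k\|_F\le\sqrt\nu\,|a|$, the first bound follows. Also

$$E[Z^{\circ\prime}B_kZ^\circ]=(\nu-k)R(k)-E[\delta'B_k\delta]=\nu R(k)+O(1).$$

Let $P$ be the regression projection and $b=(\mathrm{Id}-P)s$. Then $\hat Z=Z^\circ+e$ with $e=b-PZ^\circ+(\mathrm{Id}-P)\delta$ and $|b|^2\le Ln^{1/4}$. The forms $|PZ^\circ|^2$ and $Z^{\circ\prime}PB_kZ^\circ$ have matrices of bounded norm and rank at most $Ln^{1/4}$, so their $L^4$ norms are $O(n^{1/4})$. The terms $b'B_kZ^\circ$ and $\delta'(\mathrm{Id}-P)B_kZ^\circ$ have $L^4$ norms $O(n^{1/8})$ and $O(1)$. Hence $\|2e'B_kZ^\circ+e'B_ke\|_4\le Cn^{1/4}$. □

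**Proof of Theorem 3.1.** Take a minimizing pair in (A.2), and reset $a_k=0$, $b_k=\rho_w(k)$ for $k>\sqrt n$. This raises the value by at most $n^{-1/2}$ and ensures $|a|_1\le n^{1/4}|a|$. Using the whole sample, put $\hat V=(\hat R(0)+2\sum a_k\hat R(k))_+$. By Lemmas A.2 and A.3,

$$\|\hat V-V(w)\|_2\le Cn^{-1/2}(1+|a|)+C\max_kk^{-r}|b_k|\le C\tau_n(w).$$

The scheme $Z^*\sim\mathcal N(0,\hat V\,\mathrm{Id})$ thus has risk at most $C\tau_n(w)+C\ell(w)$.

For the lower bound, let $\mathcal L_A$ be the density of $\mathcal N(0,\mathrm{Id}+A)$ with respect to $\mathcal N(0,\mathrm{Id})$, and let $E_0$ denote expectation under the latter law. For $\|A_1\|,\|A_2\|\le1/2$, Gaussian integration gives

$$E_0[\mathcal L_{A_1}\mathcal L_{A_2}]=\det(\mathrm{Id}-A_1A_2)^{-1/2}.\tag{A.4}$$

Take $s=0$ and let $v$ attain the maximum defining $\tau_n(w)$. Compare standard Gaussian white noise with the Gaussian process having $R(0)=1+cn^{-1/2}$ and $R(k)=cv_k$. For small $c$, this process is admissible by Lemma A.2(ii), and its covariance matrix $\mathrm{Id}+A$ has $\|A\|_F^2\le3c^2$. By (A.4), the two data laws then have total variation distance at most $1/2$. The two variances of $w'Z$ differ by at least $c\tau_n(w)$. Le Cam's two point argument finishes the proof. □

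We next construct the random regressors used in the lower bounds. Write $\int h$ for the average of $h$ over $[0,\pi]$. Suppose $|h|\le1$ and $\int h=0$. Let $\Lambda=(\lambda_1,\dots,\lambda_J)$ be i.i.d. with density $1+h$ relative to the uniform law on $[0,\pi]$, and let $\xi\in\mathbb R^{2J}$ be standard normal. They are independent of each other and of the data. Define

$$g_t=(nJ)^{-1/2}\sum_{j=1}^J(\xi_{2j-1}\cos\lambda_jt+\xi_{2j}\sin\lambda_jt),\qquad w=g/|g|.$$

We write $g=X\xi$ with $X=X(\Lambda)$, and $\mathsf P_h,\mathsf E_h$ for probability and expectation over $(\Lambda,\xi)$. Each row of $X$ has length $n^{-1/2}$, so $\operatorname{tr}X'X=1$. Put

$$\gamma=\|X'X-\mathrm{Id}/(2J)\|_F^2=\|X'X\|_F^2-1/(2J)\le1,\qquad \zeta_k=g'B_kg-\mathsf E_h[g'B_kg].$$

Direct calculation gives

$$\mathsf E_h[g'B_kg\mid\Lambda]=\operatorname{tr}X'B_kX=(1-k/n)J^{-1}\sum_j\cos k\lambda_j.\tag{A.5}$$

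**Lemma A.4** *Let $\mathcal G$ be the event that $1/2\le|g|\le2$ and $\ell(w)\le64n^{-1/2}$. On $\mathcal G$ the vector $w$ is regular. Uniformly in $h$ and $k$,*

$$\mathsf E_h\gamma\le C/n,\qquad\mathsf P_h(\mathcal G^c)\le C\sqrt m/n,\qquad\mathsf E_h\zeta_k^4\le CJ^{-2},\qquad\mathsf E_h[\tau_n(w)^21_{\mathcal G}]\le C/n.$$

*Proof:* Regularity follows from $L\ge64$. Let $d(x)=n^{-1}|\sum_{t=1}^ne^{itx}|$. An entry of $X'X-\mathrm{Id}/(2J)$ belonging to the frequencies $\lambda_i,\lambda_j$ is bounded by

$$\{d(\lambda_i+\lambda_j)+1\{i\ne j\}d(\lambda_i-\lambda_j)\}/(2J).$$

These arguments have bounded densities, and $d^2$ has mean $1/n$ over a period. This proves the first bound.

By Markov's inequality, $\gamma\le m^{-1/2}$ except with probability $C\sqrt m/n$. In that case $\|X\|^2\le2m^{-1/4}$. Given $\Lambda$, the variable $|g|$ has second moment one and is $\|X\|$-Lipschitz in $\xi$. The variable $n^{1/6}|g|_3$ has mean below $1.2$, since each $g_t$ is $\mathcal N(0,1/n)$. It is $\|X\|^{2/3}$-Lipschitz, since $|X\xi|_3^3\le|X\xi|^2|X\xi|_\infty$. By Gaussian concentration, $1/2\le|g|\le2$ and $n^{1/6}|g|_3\le2$ except with conditional probability $C\exp(-cm^{1/6})$. This proves the second bound.

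Given $\Lambda$, the fourth central moment of $g'B_kg$ is at most $C\|X'B_kX\|_F^4\le C(\gamma+1/J)^2$. Its conditional mean (A.5) is an average of $J$ bounded independent variables. As $\mathsf E_h\gamma^2\le C/n\le CJ^{-2}$, the third bound follows.

By (A.5) and Bessel's inequality, $\sum_{k\ge1}(\mathsf E_hg'B_kg)^2\le1$. For $k>J$ use $|\zeta_k|\le k^rn^{-1/2}+\zeta_k^2n^{1/2}k^{-r}$. Then every $v\in\mathcal V$ satisfies

$$\sqrt n\sum_kv_k\,g'B_kg\le2+\Big(\sum_{k\le J}\zeta_k^2\Big)^{1/2}+\Big(n\sum_{k>J}\zeta_k^4k^{-2r}\Big)^{1/2}.$$

The right side has bounded second moment, because $nJ^{-2r-1}\le1$. Since $\rho_w(k)=g'B_kg/|g|^2$, this gives the last bound. □

**Proof of Theorem 3.2.** Let $s=0$, fix a scheme, and write $\Pi=\Pi_n(P^*)$. As $D\le1$, Lemma A.4 shows that for every admissible noise and every $h$,

$$E\,\mathsf E_hD(w)^2\le\delta^2:=C(\Pi^2+\sqrt m)/n.\tag{A.6}$$

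We shall prove $\delta\ge c\sqrt{m/n}$. Since $m\to\infty$, this implies $\Pi\ge c\sqrt m$, which is the claim.

*(a) The alternatives.* Divide the $K$ odd integers in $[1,2K]$ into $m$ blocks of size $J$. Independently for $i=1,\dots,m$, choose a uniform lag $k_i$ in block $i$ and a uniform sign $\eta_i$. Call the outcome $\omega$, and write $\operatorname{av}$ for the average over it.

Let $E_\omega$ refer to Gaussian noise with $R(0)=1$, $R(k_i)=c_1\eta_in^{-1/2}$, and all other autocovariances zero. By (A.1) and Lemma A.2(ii), this noise is admissible for a small constant $c_1\le1$. Its covariance matrix is $\mathrm{Id}+A_\omega$, where

$$A_\omega=2c_1n^{-1/2}\sum_i\eta_iB_{k_i},\qquad\|A_\omega\|\le2m/\sqrt n,\qquad\|A_\omega\|_F^2\le2m.$$

Put

$$T_\omega(\lambda)=m^{-1/2}\sum_i\eta_i\cos k_i\lambda,\qquad h_\omega=\sin T_\omega .$$

The lags are odd, so $h_\omega(\pi-\lambda)=-h_\omega(\lambda)$ and $\int h_\omega=0$. Over the signs, $T_\omega(\lambda)$ has second moment at most one, and fourth moment at most three times the second. From $x\sin x\ge x^2-x^4/6$ and $\int T_\omega^2=1/2$ we obtain $\operatorname{av}\int T_\omega h_\omega\ge1/4$. By (A.5),

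$$\operatorname{av}\,\mathsf E_{h_\omega}\operatorname{tr}X'A_\omega X=2c_1\sqrt{m/n}\,\Big\{\operatorname{av}\int T_\omega h_\omega+O(\sqrt mK/n)\Big\}\ge c\sqrt{m/n}.\tag{A.7}$$

For $h=0$, the expected trace is zero.

*(b) A smooth functional of the bootstrap law.* Define

$$F^*(\Lambda)=\mathsf E\big[E^*e^{-(g'Z^*)^2/2}\,\big|\,\Lambda\big],\qquad F_\omega(\Lambda)=\mathsf E\big[E_\omega e^{-(g'Z)^2/2}\,\big|\,\Lambda\big],$$

where only $\xi$ is integrated in the outer expectations. Define $F_0$ in the same way for standard Gaussian white noise. The function $e^{-y^2/2}$ has total variation 2. Integration by parts and (A.6) therefore give, for every $h$,

$$E_\omega\mathsf E_h(F^*-F_\omega)^2\le4\delta^2,\qquad E_0\mathsf E_h(F^*-F_0)^2\le4\delta^2.\tag{A.8}$$

Let $Q(y)=(1+y)^{-1/2}$ and $\Delta=X'(\mathrm{Id}+A_\omega)X-\mathrm{Id}/(2J)$. Then $F_\omega$ is the mean over $\xi$ of $Q(|\xi|^2/(2J)+\xi'\Delta\xi)$. We have

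$$\operatorname{tr}\Delta=\operatorname{tr}X'A_\omega X,\qquad|\operatorname{tr}\Delta|\le\|A_\omega\|,\qquad\|\Delta\|_F\le\sqrt\gamma+\|A_\omega\|.$$

As $Q''$ is bounded on $[0,\infty)$, Taylor's formula and the rotation invariance of $\xi$ yield

$$F_\omega=\alpha-\beta\operatorname{tr}X'A_\omega X+O(\gamma+m^2/n),\qquad F_0=\alpha+O(\gamma).\tag{A.9}$$

Here $\alpha=\mathsf EQ(|\xi|^2/(2J))$ and $\beta=-\mathsf E[\xi_1^2Q'(|\xi|^2/(2J))]\to2^{-5/2}$.

*(c) Convexity.* Let $I^*(\lambda)=n^{-1}|\sum_tZ_t^*e^{it\lambda}|^2$. Given $Z^*$ and $\Lambda$, the variable $g'Z^*$ is centered normal with variance $J^{-1}\sum_jI^*(\lambda_j)$. Also $Q(y)=E_{\xi_0}e^{-\xi_0^2y/2}$ for an auxiliary standard normal $\xi_0$. Hence

$$F^*(\Lambda)=E^*E_{\xi_0}\prod_{j=1}^J\exp\{-\xi_0^2I^*(\lambda_j)/(2J)\}.$$

For $-1\le x\le1$ it follows that

$$G_\omega(x):=E_\omega\mathsf E_{xh_\omega}F^*=E_\omega E^*E_{\xi_0}\Big(\int(1+xh_\omega)\exp\{-\xi_0^2I^*/(2J)\}\Big)^J.$$

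This is a mixture of powers of nonnegative affine functions of $x$. It is therefore convex, whatever the scheme, and $G_\omega'(0)\le G_\omega(1)-G_\omega(0)$. By (A.7)–(A.9) and $m^2/n=o(\sqrt{m/n})$,

$$-\operatorname{av}G_\omega'(0)\ge c\sqrt{m/n}-4\delta.\tag{A.10}$$

We can also compute the derivative from the density $\prod_j(1+xh_\omega(\lambda_j))$. Put $H(\lambda)=\operatorname{av}[\mathcal L_{A_\omega}(Y)h_\omega(\lambda)]$. Since $\int H=0$,

$$\operatorname{av}G_\omega'(0)=E_0\mathsf E_0\Big[(F^*-\alpha)\sum_jH(\lambda_j)\Big].$$

By (A.8), (A.9) and $\mathsf E_0\gamma^2\le C/n$, the factor $F^*-\alpha$ has $L^2$ norm at most $C\delta$. Thus

$$|\operatorname{av}G_\omega'(0)|\le C\delta\Big(J\int E_0H^2\Big)^{1/2}.\tag{A.11}$$

In view of (A.10) and (A.11), it remains to show that $E_0H(\lambda)^2\le C/J$ for every $\lambda$.

*(d) The second moment.* Let $\tilde\omega$ be an independent copy of $\omega$. By (A.4),

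$$E_0H(\lambda)^2=\operatorname{av}\big[h_\omega(\lambda)h_{\tilde\omega}(\lambda)\det(\mathrm{Id}-A_\omega A_{\tilde\omega})^{-1/2}\big].$$

In the series for the log determinant, the terms of order two and higher sum to $O(\|A_\omega A_{\tilde\omega}\|_F^2)=O(m^3/n)$. The determinant factor is therefore

$$\{1+O(m^3/n)\}\exp\Big(\sum_io_i\eta_i\tilde\eta_i\Big),\qquad o_i=c_1^2(1-k_i/n)1\{k_i=\tilde k_i\}.$$

The $o_i$ are independent, lie in $[0,1]$, and are nonzero with probability $1/J$. The exponential has average at most $(1+1/J)^m\le e$. By (A.1), the error term contributes $O(1/J)$.

For the main term, fix the lags and expand

$$\exp\Big(\sum_io_i\eta_i\tilde\eta_i\Big)=\prod_i(\cosh o_i+\eta_i\tilde\eta_i\sinh o_i).$$

Let $x_i=m^{-1/2}\cos k_i\lambda$. For $\mathcal I\subset\{1,\dots,m\}$, the average over the signs of $h_\omega(\lambda)\prod_{i\in\mathcal I}\eta_i$ is

$$\operatorname{Im}\Big[\prod_{i\in\mathcal I}(\sqrt{-1}\,\sin x_i)\prod_{i\notin\mathcal I}\cos x_i\Big].$$

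It vanishes for empty $\mathcal I$ and is otherwise at most $m^{-|\mathcal I|/2}$ in absolute value. The same holds for $\tilde\omega$. The main term is thus bounded by

$$\operatorname{av}\Big[\prod_i(\cosh o_i+m^{-1}\sinh o_i)-\prod_i\cosh o_i\Big]\le m\cdot\frac2{mJ}\Big(1+\frac3J\Big)^m\le\frac CJ .$$

Only Gaussian moving averages and sums of $J$ sinusoids were used, so the last assertion of the theorem holds as well. □

**Proof of Theorem 3.3.** Write $\rho=\rho_w$ and $\tau=\tau_n(w)$. Let $U,W$ be the terms of Lemma A.3 for the second half, extended evenly in $k$. Then $U$ is independent of $(\chi_k)$. We have $\int\tilde f\,dM_w-V(w)=T_1+T_2-T_3-T_4$, where

$$T_1=\sum_{|k|\le N}\chi_k\rho(k)U(k),\qquad T_2=\sum_{|k|\le N}\chi_k\rho(k)W(k),$$

$$T_3=\sum_{K<|k|\le N}(1-\chi_k)\rho(k)R(k),\qquad T_4=\sum_{|k|>N}\rho(k)R(k).$$

We show that each term has $L^2$ norm at most $C\sqrt m\,\tau$. Note that $u_k\asymp n^{-1/2}(k/K)^r$ and $\|\hat R_1(k)-R(k)\|_2\le Cn^{-1/2}$.

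If $k>K$ and $|R(k)|\le u_k/2$, Chebyshev's inequality gives $E\chi_k\le C(K/k)^{2r}$. The number of other $k>K$ is at most

$$2\sum_{k>K}|R(k)|/u_k\le C(n/m)K^{-2r}\le Cm.$$

Conditioning on $(\chi_k)$ and applying (A.3) on dyadic blocks, we get

$$ET_1^2\le\frac Cn\Big\{m+\sum_{0\le k\le K}\rho(k)^2+\sum_{k>K}\rho(k)^2(K/k)^{2r}\Big\}\le Cm\tau^2 .$$

By (A.3), $\sum_{|k|\le N}|\rho(k)|\le CN\sqrt{n/J}\,\tau$. With (A.1) this gives

$$\|T_2\|_2\le Cn^{-1/4}NJ^{-1/2}\tau\le C\sqrt m\,\tau.$$

For $K<k\le N$ put $v_k=\min(|R(k)|,u_k)$. If $|R(k)|\ge2u_k$, then $P[\chi_k=0]\le C/(nR(k)^2)$. In all cases, therefore, $\|(1-\chi_k)R(k)\|_2\le Cv_k$. Now $\sum k^rv_k\le C$ and $\sum v_k^2\le\sum u_k|R(k)|\le Cm/n$. So $v$ belongs to $C\sqrt m\,\mathcal V$ after any change of signs, and $\|T_3\|_2\le C\sum|\rho(k)|v_k\le C\sqrt m\,\tau$. Finally, $|T_4|\le CN^{-r}\le C\sqrt{m/n}$.

It remains to account for the positive part. The same decomposition with $\cos k\lambda$ in place of $\rho(k)$ gives, uniformly in $\lambda$,

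$$\|\tilde f(\lambda)-f(\lambda)\|_4\le C\big(\sqrt{N/n}+Nn^{-3/4}+K^{-r}\big)\le Cn^{-1/4}.$$

Since $f\ge c$, we have $0\le\tilde f_+-\tilde f\le C(\tilde f-f)^2$. By Minkowski's inequality, $\|\int(\tilde f_+-\tilde f)\,dM_w\|_2\le Cn^{-1/2}$. The bootstrap law of $w'Z^*$ is $\mathcal N(0,\int\tilde f_+dM_w)$, so Lemma A.2(i) completes the proof. □

For the sieve we take $s=0$ and Gaussian noise with $R(0)=1$, $R(q)=\theta:=c_0q^{-r}$, and all other autocovariances zero. We use two choices of the lag:

$$q=J,\qquad\theta\asymp n^{-r/(2r+1)};\tag{A.12}$$

$$q=\lceil(nJ)^{1/(2r+1)}\rceil,\qquad\theta\asymp\sqrt{q/(nJ)}\asymp n^{-1/2+\kappa_1}.\tag{A.13}$$

In both cases $q=o(\sqrt n)$, $\theta\le n^{-1/3}$ and $n^{-1/2}\log^3n=o(\theta)$. Let $\hat R,U,W,Z^\circ$ be as in Lemma A.3 for the whole sample. The covariance matrix of $Z^\circ$ tends to the identity in operator norm. Write $D_p(w)$ for the error of the sieve of order $p$, and put

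$$e_p(\lambda)=\sum_{|k|\le p}\hat R(k)\cos k\lambda-f(\lambda),\qquad S_p=\sum_{k=1}^p(\hat R(k)-R(k))^2 .$$

**Lemma A.5** *For these models the following holds, uniformly in $\mathcal S_n$.*

*(i) With probability tending to one, for all $p\le\bar p_n$ and all unit vectors $w$,*

$$\sup_\lambda|e_p(\lambda)|\le Cn^{-1/4}\log n,\qquad D_p(w)\ge c\Big|\int e_p\,dM_w\Big|-Cn^{-1/2}\log^3n-C\ell(w).$$

*(ii) $\max_{q-1\le p\le\sqrt n}|nS_p/p-1|\to0$ in probability.*

*Proof:* (i) Put $\delta_n=n^{-1/4}\log n$. A centered Gaussian quadratic form exceeds $x$ standard deviations in absolute value with probability at most $2e^{-cx}$. Apply this to the real and imaginary parts of $\sum_{k\le p}U(k)e^{ik\lambda}$, for $p\le\sqrt n$ and $n$ equispaced frequencies. Bernstein's inequality for trigonometric polynomials extends the bound to all frequencies. Also $\sum_{k\le\sqrt n}|W(k)|=O_P(n^{-1/4})$. Thus, with probability tending to one,

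$$|\hat R(0)-1|+\max_{p\le\sqrt n}\sup_\lambda\Big|\sum_{k=1}^p\hat R(k)e^{ik\lambda}\Big|\le C\delta_n .$$

This proves the first bound. The estimates which follow are uniform in $p\le\bar p_n$.

Let $\hat\gamma_p=(\hat R(1),\dots,\hat R(p))'$, $\hat\Gamma_p=[\hat R(i-j)]_{i,j=1}^p$ and $\hat\phi=-\hat\Gamma_p^{-1}\hat\gamma_p$. By Lemma A.3, $|\hat\gamma_p|_1=o_P(1)$ and $|\hat\gamma_p|=o_P(n^{-1/4})$. The matrix $\hat\Gamma_p-\mathrm{Id}$ has norm at most $C\delta_n$ on $\ell^2$ and norm $o_P(1)$ on $\ell^1$. Consequently

$$|\hat\phi|_1=o_P(1),\qquad|\hat\phi+\hat\gamma_p|_1\le C\sqrt p\,\delta_n|\hat\gamma_p|=o_P(\delta_n).$$

The fitted polynomial therefore satisfies $|\hat\Phi-1|\le C\delta_n$ on the unit circle. So $\hat f=\hat\sigma_p^2/|\hat\Phi|^2$ is uniformly within $C\delta_n^2$ of $\hat\sigma_p^2(3-2\operatorname{Re}\hat\Phi)$, a trigonometric polynomial of degree $p$. By Lebesgue's inequality, $\hat f$ is within $C\delta_n^2\log n$ of its $p$th Fourier partial sum. That sum is $f+e_p$, because a Yule–Walker fit reproduces $\hat R(0),\dots,\hat R(p)$, cf. Brockwell and Davis (1991, §8.1).

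The bootstrap innovations have a variance $\tilde\sigma_p^2$ slightly different from $\hat\sigma_p^2$. If $\hat Z$ is extended by zeros, then $n\hat\sigma_p^2$ is the sum of the squared filtered residuals over $1\le t\le n+p$. Recall that $|\hat Z-Z|^2=O_P(n^{1/4})$. The terms with $t\le p$ or $t>n$ contribute at most $C$ times the sum of the first and last $\bar p_n$ values $\hat Z_t^2$, which is $O_P(\sqrt n)$. The mean of the remaining filtered residuals is bounded by $Cn^{-1}\max_t|\sum_{u\le t}\hat Z_u|=O_P(n^{-3/8})$. Hence $\tilde\sigma_p^2=\hat\sigma_p^2+O_P(n^{-1/2})$, and with probability tending to one

$$\sup_w\Big|\operatorname{Var}^*(w'Z^*)-V(w)-\int e_p\,dM_w\Big|\le Cn^{-1/2}\log^3n .$$

Also with probability tending to one, the bootstrap innovations have third absolute moment at most $Cn^{-1}\sum|\hat Z_t|^3\le C$, and the coefficients of $1/\hat\Phi$ have $\ell^1$ norm at most 2. The Berry–Esseen argument of Lemma A.2 thus applies to $w'Z^*$ and proves (i).

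(ii) Let $\bar S_p=\sum_{k=1}^pU(k)^2$. The variance formula for Gaussian quadratic forms gives $nEU(k)^2\to1$ uniformly in $1\le k\le\sqrt n$. By the Parseval identity, the gradient of $\bar S_p^{1/2}$ with respect to $Z^\circ$ has squared length at most $Cn^{-2}\sup_\lambda|\sum_tZ_t^\circ e^{it\lambda}|^2$. The Gaussian maximal inequality on a grid of $O(n)$ frequencies shows that this has mean $O(\log n/n)$. By the Gaussian Poincaré inequality, $\operatorname{Var}(\bar S_p^{1/2})\le C\log n/n$. Moreover $E\sum_{k=1}^pW(k)^2\le Cpn^{-3/2}$. For fixed $x>0$ we obtain

$$P[|nS_p/p-1|>x]=O(p^{-1}\log n+n^{-1/2}).$$

Sum this over a geometric grid of ratio about $1+x$ from $q-1$ to $\sqrt n$. The sum tends to zero, and the monotonicity of $S_p$ gives (ii). □

**Proof of Theorem 4.1.** We first construct weights which expose every order below $q$. Let $\eta_t$ be independent uniform signs and $x_t=\eta_t+\eta_{t-q}$. The mean of $x'B_kx$ is $2n$ for $k=0$, is $n-q$ for $k=q$, and is zero otherwise. By the bounded differences inequality, there are signs for which all these forms are within $C\sqrt{n\log n}$ of their means. For these signs, $w^{(q)}=x/|x|$ satisfies

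$$\rho(q)\to\tfrac12,\qquad\max_{k\ge1,\,k\ne q}|\rho(k)|\le C\sqrt{\log n/n},\qquad\ell(w^{(q)})\le2n^{-1/2}.$$

It is regular, and $\tau_n(w^{(q)})\le Cn^{-1/2}$ by (3.1). Since $\hat R(0)-1=O_P(n^{-1/2})$ and $|\hat\gamma_p|_1=o_P(1)$, we have $\int e_p\,dM_{w^{(q)}}=-\theta(1+o_P(1))$ uniformly over the permitted orders $p<q$. By Lemma A.5(i), with probability tending to one,

$$D_p(w^{(q)})\ge c\theta\quad\text{for all permitted }p<q.\tag{A.14}$$

*Part (iii).* Use (A.12), for which $\sqrt n\,\theta\le\sqrt q/4$. From $\hat\sigma_p^2=\hat R(0)-\hat\gamma_p'\hat\Gamma_p^{-1}\hat\gamma_p$ we get, uniformly in $p\le\bar p_n$,

$$\mathrm{AIC}(p)-\mathrm{AIC}(0)=2p-(1+o_P(1))\,n|\hat\gamma_p|^2 .$$

For $p\ge q$, Lemma A.5(ii) gives $\sqrt n|\hat\gamma_p|\le\sqrt{nS_p}+\sqrt n\,\theta\le(5/4+o_P(1))\sqrt p$. As $(5/4)^2<2$, AIC selects an order below $q$ with probability tending to one. Now apply (A.14).

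*Part (i).* Use (A.13), and let $\hat p$ be the selected order. If $P[\hat p<q]\ge1/2$, then (A.14) gives $\Pi_n\ge c\sqrt n\,\theta$, as required.

Otherwise take the random regressor $g$ with $h=0$, and put $\Xi=|g|^2\int e_{\hat p}\,dM_w$. With probability at least $1/3$, the data satisfy $\hat p\ge q$, $S_{q-1}\ge q/(2n)$ and the bounds of Lemma A.5(i). Fix such data. By (A.5) and the orthogonality of the cosines,

$$\mathsf E_0\Xi^2\ge\operatorname{Var}_\Lambda\big(\mathsf E_0[\Xi\mid\Lambda]\big)\ge S_{q-1}/J\ge c\theta^2 .$$

Since $\mathsf E_0|g|^8\le C$, the event $\mathcal G^c$ contributes at most

$$C\sup_\lambda|e_{\hat p}(\lambda)|^2\,\mathsf P_0(\mathcal G^c)^{1/2}\le Cn^{-1}m^{1/4}\log^2n=o(\theta^2).$$

Lemma A.5(i) now yields $\mathsf E_0[D(w)^21_{\mathcal G}]\ge c\theta^2$. Taking expectations over the data and using Lemma A.4, we find $c\theta^2\le C\Pi_n^2/n$.

*Part (ii).* Use (A.13) and the random regressor with $h(\lambda)=\cos q\lambda$. By (A.5) and Lemma A.4, $g'B_qg\to1/2$ in probability. For $1\le k<q$, the form $g'B_kg$ has mean zero, variance at least $c/J$ and fourth moment at most $C/J^2$. By the Paley–Zygmund inequality, $\sum_{1\le k<q}(g'B_kg)^2\ge cq/J$ with probability at least $c$. Together with Lemma A.4 and Markov's inequality, this shows that some realization $w_n$ satisfies

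$$\ell(w_n)\le64n^{-1/2},\qquad\tau_n(w_n)\le Cn^{-1/2},\qquad\rho(q)\ge c,\qquad\sum_{1\le k<q}\rho(k)^2\ge cq/J .$$

Fix $p\le\bar p_n$ and put $b_p^2=n^{-1}\sum_{k=0}^p\rho(k)^2$. Then

$$\int e_p\,dM_{w_n}=\Big\{\sum_{|k|\le p}\rho(k)U(k)-2\rho(q)\theta\,1\{p<q\}\Big\}+\sum_{|k|\le p}\rho(k)W(k).$$

The last sum has $L^2$ norm at most $Cn^{-1/4}\sqrt{p+1}\,b_p=o(b_p)$. The term in braces is a polynomial of degree two in Gaussian variables, with second moment at least $c(b_p^2+\theta^21\{p<q\})$. For $p\ge q$ we have $b_p^2\ge cq/(nJ)\ge c\theta^2$. The second moment is therefore at least $c(b_p^2+\theta^2)$ for every $p$.

The $L^4$ norm of such a polynomial is at most three times its $L^2$ norm. By the Paley–Zygmund inequality, the term in braces exceeds $c(b_p+\theta)$ in absolute value with probability at least $c$. Lemma A.5(i) then gives $P[D_p(w_n)\ge c\theta]\ge c$, uniformly in $p$ and $\mathcal S_n$. □
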